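# Generic calmness of the value function reformulation in multiobjective bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bilevel problem with vector objectives, lower-level optimality can be expressed through the frontier map. Lafhim and Zemkoho based their analysis of this reformulation on a calmness condition, the generalized value function constraint qualification (GVFCQ). We determine when this condition is generic. Let the leader have $n$ variables and $p$ objectives, and the follower $m\ge4$ variables and $q$ objectives. The GVFCQ holds at all local solutions of a generic problem if and only if
$$q-m\ \ge\ \min\Big\{n+m,\ \max\Big\{p+1,\ \frac{n+m+p-3}{2}\Big\}\Big\}.$$
The same inequality decides whether the distance to the frontier is generically an exact penalty. For strongly convex lower levels and every $m$, the exact condition is $q-m\ge\min\{n+m,p\}$. Below these thresholds, both properties fail on open sets of problems. We also settle the nonconvex case $m=1$. For $m=2,3$, the displayed inequality remains sufficient.

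## 1. Introduction

In a multiobjective bilevel problem, a follower with several criteria answers each decision of a leader with a Pareto optimal point. We study the optimistic model
$$\mathbb R^p_+-\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x),\tag{MUL}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $S(x)$ is the solution set of
$$\mathbb R^q_+-\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x).\tag{L[$x$]}$$
We allow $n\ge0$ and $m,p,q\ge1$, so semivectorial problems and optimization over an efficient set are included. The frontier $\Phi(x)$ is the set of efficient, or of weakly efficient, points of $f(x,Y(x))$. All our results hold for either choice.

Lafhim and Zemkoho [9] avoid scalarization by writing $y\in S(x)$ as
$$y\in Y(x),\qquad f(x,y)\in\Phi(x).\tag{1.1}$$
Their optimality conditions rest on the GVFCQ, which is calmness of the system (1.1). They give sufficient conditions based on linear structure, uniform subgradient bounds, or other error bounds. They leave open how partial calmness [16] should be used with vector objectives. This raises a basic question about the approach: can its constraint qualification be expected to hold for nonlinear problems?

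For $q=1$ the evidence is negative, since partial calmness of the value function constraint is a restrictive condition [4, 10]. Ke, Yao, Ye and Zhang [8] obtain a generic version for $n=1$, after adding lower-level stationarity conditions to the reformulation. For $q>1$, Hoff and Mehlitz [5] study closedness and coderivatives of the frontier map. The generic structure of Pareto sets without a leader has been studied since Smale [13]; see [11, 14]. In particular, Hamada et al. [3] show that a generic strongly convex map embeds its Pareto set when there are sufficiently many variables. We know of no earlier genericity result for the GVFCQ.

We show that the answer depends on the two numbers
$$N:=n+m,\qquad k:=q-m.$$
For $m\ge4$, the GVFCQ and partial calmness hold at all local solutions of a generic problem exactly when
$$k\ \ge\ \min\Big\{N,\ \max\Big\{p+1,\ \frac{N+p-3}{2}\Big\}\Big\}.\tag{1.2}$$
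For $m=1$ the exact condition is $k\ge\min\{N,p+1\}$. For strongly convex lower levels it is $k\ge\min\{N,p\}$. Thus enough lower-level objectives restore the exact penalization that fails in the scalar theory. Under (1.2), no convexity, uniqueness, or continuity of $\Phi$ is assumed. For $m=2,3$, we leave the nonconvex range $p+1\le k<(N+p-3)/2$ undecided.

There are two obstructions to calmness: $\nabla_yf$ may have a kernel, or two decisions of the follower may have the same outcome. For $k\ge N$, Whitney's general position argument handles both. For $k<N$, such points persist under perturbation, and the main task is to prove that the leader does not choose them.

Section 2 fixes the setting, and Section 3 relates calmness to the two obstructions. Section 4 proves generic validity. Section 5 constructs the stable counterexamples, and Section 6 derives necessary optimality conditions.

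## 2. Preliminaries

### 2.1. The problem class

Vector inequalities, including strict ones, are componentwise. We write $\max\xi$ for the largest component of $\xi$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for the unit vectors. Multipliers are row vectors, and $A_I$ consists of the rows of $A$ indexed by $I$. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line.

Let $X$ be compact and semialgebraic, and let $D\subset\mathbb R^m$ be a compact box. The maps $F,f,g$ are smooth, and $Y(x):=\{y\in D: g(x,y)\le0\}$. The box only serves to localize the problem, since we assume
$$Y(x)\subset\operatorname{int}D\quad\text{for all }x\in X.\tag{2.1}$$
The lower level is *strongly convex* if the Hessians in $y$ of all components of $f$ and $g$ are positive definite on $X\times D$. Both requirements are open conditions on the data.

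Put $w=(x,y)$ and $\Pi:=\{w: x\in X,\ y\in S(x)\}$. A point $\bar w\in\Pi$ is a *local solution* if no $w\in\Pi$ near $\bar w$ satisfies $F(w)<F(\bar w)$. This includes all locally efficient points.

**Definition 2.1.** Fix $X$, $D$, real analytic maps $F,f,g$ on $\mathbb R^N$ with any number of constraints, and a degree bound of at least $3N+5$. Perturb all components by polynomials within this bound. A property is *generic* if, for every such choice, it holds for Lebesgue almost all perturbations that satisfy (2.1). For genericity in the strongly convex class, we consider only perturbations with a strongly convex lower level.

In particular, a generic property holds for almost all polynomial problems of sufficiently high degree.

### 2.2. Tools from tame geometry and linear programming

"Definable" refers to the o-minimal structure of globally subanalytic sets. We use the following standard facts [1].

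- Sets described by first-order formulas in definable sets are definable.
- Definable families of nonempty sets have definable selections.
- A definable set splits into finitely many definable $C^1$ manifolds on which given definable maps are $C^1$.
- Definable maps do not increase dimension.
- A definable subset of a definable manifold either has interior, or has smaller dimension and measure zero.

We also use Gordan's alternative, linear programming duality, and strict complementarity. Hoffman's bound [6] states that $\operatorname{dist}(s,\{As\le0\})\le K(\max As)_+$.

Finally, the matrices of a given size with kernel of dimension $\ell$ and cokernel of dimension $d$ form a manifold of codimension $d\ell$. Its tangent vectors $\dot A$ at $A$ satisfy
$$\dot A(\ker A)\subset\operatorname{im}A.\tag{2.2}$$

## 3. Generalized value function constraint qualification and partial calmness

Let $\psi(w):=(x,f(w))$. The first two conditions below are from [9]. The third is a vector form of partial calmness.

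**Definition 3.1.** Let $\bar w\in\Pi$.

(i) The *GVFCQ* holds at $\bar w$ if $\xi\mapsto\{w\in\operatorname{gph}Y:\psi(w)+\xi\in\operatorname{gph}\Phi\}$ is calm at $(0,\bar w)$. Equivalently, for $w\in\operatorname{gph}Y$ near $\bar w$,
$$\operatorname{dist}(w,\operatorname{gph}S)\le K\operatorname{dist}(\psi(w),\operatorname{gph}\Phi).$$

(ii) The *local uniform weak sharp minimum* (LUWSM) condition holds at $\bar w$ if $\operatorname{dist}(y,S(x))\le K\operatorname{dist}(f(w),\Phi(x))$ for the same $w$.

(iii) The problem is *partially calm* at a local solution $\bar w$ if, for some $\rho>0$, the point $\bar w$ is locally weakly efficient for
$$F(w)+\rho\operatorname{dist}(f(w),\Phi(x))\,\mathbf 1\quad\text{on}\quad\{w:x\in X,\ y\in Y(x)\}.$$

**Definition 3.2.** A point $\bar w\in\Pi$ is *singular* if $\nabla_yf(\bar w)$ is not injective. It is *double* if $f(\bar x,\bar y')=f(\bar w)$ for some $\bar y'\in Y(\bar x)\setminus\{\bar y\}$. It is *embedded* if it is neither. It is *transversal* if it is not singular and, for each such $\bar y'$, the map $(x,y,y')\mapsto f(x,y)-f(x,y')$ has injective derivative at $(\bar x,\bar y,\bar y')$.

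**Proposition 3.3.** *The GVFCQ holds at every transversal point, and partial calmness holds at every transversal local solution. At an embedded point, the LUWSM condition holds as well.*

*Proof.* We claim that, for $w$ near $\bar w$ and all $w'\in\operatorname{gph}Y$,
$$\min\{|w-w'|,\,|w-\bar w|\}\le K|\psi(w)-\psi(w')|.\tag{3.1}$$
Otherwise there are $w_j\to\bar w$ and $w_j'$ violating (3.1) with $K=j$. A subsequence of $w'_j$ converges to some $(\bar x,\bar y')\in\operatorname{gph}Y$ with $f(\bar x,\bar y')=f(\bar w)$. If $\bar y'=\bar y$, injectivity of $\nabla\psi(\bar w)$ gives $|\psi(w_j)-\psi(w_j')|\ge\kappa|w_j-w'_j|$. If $\bar y'\ne\bar y$, transversality gives the lower bound $\kappa|w_j-\bar w|$. Both are contradictions.

Taking $w'\in\operatorname{gph}S$ in (3.1) proves the GVFCQ. Taking $w'\in\{x\}\times S(x)$ gives
$$\operatorname{dist}(w,\Pi)\le K\operatorname{dist}(f(w),\Phi(x))\quad\text{for }x\in X.$$
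Partial calmness follows by the exact penalty principle (cf. [15]). Indeed, if $\rho/K$ exceeds a Lipschitz constant of $F$, a strict improvement of the penalized objective yields a nearby point of $\Pi$ that strictly improves $F$.

At an embedded point, the same compactness argument proves (3.1) with $|w-w'|$ on the left. This gives the LUWSM condition. ∎

## 4. Generic validity of the constraint qualification

### 4.1. Free directions

Let $\Omega$ be the open set of perturbations $\omega$ of $(f,g)$ allowed in Definition 2.1. We keep writing $f,g$ for the perturbed maps, and put
$$\mathcal P:=\{(\omega,w):\omega\in\Omega,\ w\in\Pi_\omega\}.$$
For $P=(\omega,x,y)$, define
$$H_P(y'):=\big(f(x,y')-f(x,y),\ g(x,y')\big).$$
If $P\in\mathcal P$, then $\max H_P\ge0$ on $D$. Conversely, if $y\in Y(x)$ and $\max H_P>0$ on $D\setminus\{y\}$, then $y$ is efficient.

The zeros of $\max H_P$ are the *contact points* of $P\in\mathcal P$. They include $y$ and lie in $\operatorname{int}D$. The components of $H_P$ vanishing at a contact point are its *active rows*.

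**Lemma 4.1.** *After a closed definable null set is removed from $\Omega$, every $P\in\mathcal P$ has the following properties.*

*(i) There are at most $N+1$ contact points.*

*(ii) The third-order jet of $(f,g)(x,\cdot)$ at $y$ avoids finitely many prescribed semialgebraic sets of codimension greater than $N$.*

*Proof.* For fixed $w$, the jet is a surjective affine function of the perturbation. Hence the pairs $(\omega,w)$ violating (ii) form a set of dimension less than $\dim\Omega$.

At a contact point, the active gradients are linearly dependent, since otherwise all active rows could be made negative. A minimal dependent family has $j\le m+1$ members. Their vanishing values and dependent gradients impose $j+(m-j+1)=m+1$ conditions. By interpolation, these conditions are independent at $N+1$ distinct points other than $y$. Their number $(N+1)(m+1)$ exceeds the number $N+(N+1)m$ of coordinates of $w$ and these points. This proves (i). ∎

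We remove this null set from now on. A polynomial direction $B$ in $\Omega$, identified with $(B,0)$, is *free* at $P$ if
$$\operatorname{dist}(P+\varepsilon B,\mathcal P)=o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$
For a definable $C^1$ manifold $\Sigma\subset\mathcal P$ and $P\in\Sigma$, let $e=e(P,\Sigma)$ be the largest dimension of a linear space of free directions that meets $T_P\Sigma$ only in zero.

The next lemma is a dimension count in the spirit of Drusvyatskiy, Ioffe and Lewis [2].

**Lemma 4.2.** *Suppose $e\ge p$ on $\Sigma$, and put $F^\xi(w):=F(w)+\langle\xi,w\rangle\mathbf 1$. For almost all $(\omega,\xi)\in\Omega\times\mathbb R^N$, no local solution $w$ for $F^\xi$ satisfies $(\omega,w)\in\Sigma$.*

*Proof.* Choose definably a $p$-dimensional space $G(P)$ as in the definition of $e$, and put $\mathcal E(P):=T_P\Sigma\oplus G(P)$. For each $j\in\mathbb N$, compactness of the unit sphere gives a definable function $\varepsilon_j>0$ such that
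$$\operatorname{dist}(P+B,\mathcal P)\le|B|/j\quad\text{for }B\in G(P),\ |B|\le\varepsilon_j(P).$$
At almost every point of $\Sigma$, the map $G$ and all $\varepsilon_j$ are continuous. At such a point, moving first along $\Sigma$ and then along $G$ shows that $\mathcal E(P)$ lies in the contingent cone of $\mathcal P$. The points where this inclusion fails form a definable set of smaller dimension. The hypothesis passes to submanifolds, so by induction on $\dim\Sigma$ we may assume that the inclusion always holds.

Suppose the conclusion is false. On some open set of pairs $(\omega,\xi)$, we can then select local solutions $w(\omega,\xi)$ in $\Sigma$, of class $C^1$ and with a uniform radius of optimality. Fix such a pair and let $P=(\omega,w(\omega,\xi))$. The map
$$\widetilde F(\omega',w'):=F^\xi(w')-F^\xi(w(\omega',\xi))$$
vanishes at $P$ and satisfies $\max\widetilde F\ge0$ on $\mathcal P$ near $P$. By Gordan's alternative, there is $\alpha$ in the unit simplex of $\mathbb R^p$ with $\nu:=\alpha\nabla\widetilde F(P)\perp\mathcal E(P)$.

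The $w$-component of $\nu$ is $\alpha\nabla F(w)+\xi$. Thus $(P,\alpha,\nu)$ determines $(\omega,\xi)$ definably. The set of such triples has dimension at most
$$\dim\Sigma+(p-1)+(\dim\Omega+N-\dim\Sigma-p)<\dim\Omega+N,$$
a contradiction. ∎

Free directions can be found by working at a single contact point $y'$. Let $H(s)$ be the vector of its active rows, evaluated at $y'+s$. Thus $H(0)=0$ and $\max H\ge0$ near $0$.

Call an affine map $b$ *admissible* if for every $\eta>0$ there is $\rho>0$ with the following property. For each $\varepsilon\in(0,\rho)$, some polynomial map $h$ of degree at most two, with coefficients bounded by $\eta$, satisfies
$$\max\big(H+\varepsilon(b+h)\big)(s)\ge0\quad\text{for }|s|\le\rho.$$
If $y'=y$, we also require $b(0)=h(0)=0$.

**Lemma 4.3.** *There is a linear map $b\mapsto B$ that sends admissible maps to free directions, such that $B(y)=0$ and $B(y'+s)=b(s)+O(|s|^3)$ in the active rows.*

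*Proof.* By Lemma 4.1(i) and Hermite interpolation, there is a polynomial $\chi$ of degree at most $3N+2$ that agrees to second order with $1$ at $y'$ and with $0$ at the other contact points. Center $b$ and $h$ at $y'$, extend them by zero in the inactive rows, and put $B:=\chi b$. Perturb $(f,g)$ by
$$\varepsilon\big(\chi(b+h)+\eta|\cdot-y|^2\mathbf 1\big).$$
This leaves the values at $y$ unchanged.

Without the last term, the perturbed $\max H_P$ is at least $-K\varepsilon t^3$ at a small distance $t$ from any contact point. With that term, it is positive on fixed neighborhoods of the contact points, except at $y$. Outside these neighborhoods, it is positive for small $\varepsilon$ by compactness. Hence $y$ is efficient, and $\operatorname{dist}(P+\varepsilon B,\mathcal P)\le K\eta\varepsilon$. ∎

At a contact point, we use the notation
$$A:=\nabla H(0),\qquad C:=\{s:As\le0\},\qquad\Lambda:=\{\lambda\ge0:\lambda\mathbf 1=1,\ \lambda A=0\}.$$
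The polytope $\Lambda$ is nonempty by Gordan's alternative. Let $I$ be the union of the supports of its elements, let $J$ be the set of other active rows, and put $L:=\ker A_I$. Then $L=\{s:A_Is\le0\}\supset C$. Strict complementarity gives a vector $s_0$ with
$$A_Is_0=0,\qquad A_Js_0<0.$$

We partition the double points of $\mathcal P$ into finitely many definable $C^1$ manifolds $\Sigma$, each with a $C^1$ selection $y'$ of the second decision. We partition the singular points in the same way, with $y'=y$. On each piece, we require that the active rows at $y'$ and the ranks of all row submatrices of $A$ are constant.

### 4.2. Double points

**Proposition 4.4.** *On each manifold $\Sigma$ of double points, $e\ge k-1$.*

*Proof.* All $q$ objective rows are active at $y'$. If the direction associated with $b$ is tangent to $\Sigma$, differentiating the active equations gives
$$b(0)+A\dot y'=0.\tag{4.1}$$

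Suppose first that $L=\{0\}$, so that $\max H(s)\ge\kappa|s|$. Fix $\lambda\in\Lambda$. Every constant $b$ with $\lambda b=0$ is admissible with $h=\eta\mathbf 1$. Indeed, only $|s|\le K\varepsilon$ matters, and there $\lambda(H+\varepsilon b)=O(\varepsilon^2)$. By (4.1), $e\ge q-1-m$.

Now let $\ell:=\dim L\ge1$ and $d:=|I|-m+\ell\ge1$. Every affine $b$ with $b_I(0)=0$ is admissible, because for large $K$ and small $s,\varepsilon$,
$$H(s+K\varepsilon s_0)\le H(s)+\varepsilon(b(s)+\eta\mathbf 1).$$
The map $b\mapsto(b_J(0),\nabla b_I|_L)$ sends these $b$ onto $\mathbb R^J\times\operatorname{Hom}(L,\mathbb R^I/\operatorname{im}A_I)$. For a tangent direction, (4.1) gives $\dot y'\in L$. By (4.1) and (2.2) for $A_I$, the image of $b$ is then a linear function of $\dot y'$. Therefore
$$e\ge|J|+d\ell-\ell\ge|I|+|J|-m\ge k.\qquad∎$$

### 4.3. Singular points

The next proposition is the core of the argument. A singular point with few free directions must satisfy many equations.

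**Proposition 4.5.** *Let $k\ge1$, and let $P$ lie in a manifold $\Sigma$ of singular points.*

*(i) If the lower level is strongly convex, then $e\ge k$.*

*(ii) If $m=1$, then $e\ge k-1$.*

*(iii) In general, either $e\ge k-1$, or the third-order jet at $P$ lies in a semialgebraic set of codimension $c$ with $c+e\ge2k+3$. These sets belong to a finite family independent of $P$.*

*Proof.* Let $A_f:=\nabla_yf(w)$, take a unit vector $v\in\ker A_f$, and put $\tau:=\langle v,s\rangle$. We mostly use maps $b(s)=\tau\beta$, with $\beta\in\mathbb R^q$ extended by zero in the constraint rows. By (2.2), such a direction is tangent to $\Sigma$ only if $\beta\in\operatorname{im}A_f$. This subspace has codimension at least $k+1$ in $\mathbb R^q$.

For (i), fix $\lambda\in\Lambda$. Convexity gives $\lambda H\ge0$, so $\tau\beta$ is admissible whenever $\lambda\beta=0$.

For (ii), analyticity provides one row that is nonnegative for small $s\ge0$ and one that is nonnegative for small $s\le0$. All other rows can be perturbed freely.

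We turn to (iii). If $\dim\ker A_f\ge2$, we can take $c=2(k+2)$. So assume $\ker A_f=\mathbb Rv$, and let $a$ be the number of active constraints.

*Step 1: counting.* If $\tau\beta$ is admissible for all $\beta$ in a subspace of codimension at most two, then $e\ge k-1$ and we are done.

Next, let $O$ be a set of objective rows, with $\ell:=\dim\ker A_O$ and $d:=|O|-\operatorname{rank}A_O$. Suppose $\tau\beta$ is admissible whenever $\beta_O=0$. These $\beta$ map onto the kernel of the surjection
$$\mathbb R^q/\operatorname{im}A_f\to\mathbb R^O/\operatorname{im}A_O,$$
so $e\ge k+1-d$.

The constraint values impose $a$ conditions on the jet, and the rank of $A_O$ imposes $d\ell$. The remaining objective rows have rank $\ell-1$ on $\ker A_O$, which imposes $q-|O|-\ell+1=k+1-d$ more. Thus
$$c+e\ge2k+2+a+d(\ell-2).\tag{4.2}$$
When using (4.2) we may assume $d\ge3$, since otherwise $e\ge k-1$.

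*Step 2: conventions.* Put $Q(s):=\frac12\nabla^2H(0)(s,s)$ and
$$\phi(s):=\max_{\lambda\in\Lambda}\lambda Q(s)=\min_\sigma\max\,(A\sigma+Q(s)).$$
We have $\phi\ge0$ on $C$. Otherwise $H(ts+t^2\sigma)<0$ for some $s\in C$, some $\sigma$, and small $t>0$.

To prove admissibility, we choose $h=O(\eta)$, put $\widetilde H:=H+\varepsilon(b+h)$, and derive a contradiction from $\widetilde H(s)<0$. Here $\eta$ is small, and $|s|,\varepsilon$ are small depending on $\eta$. Such an $s$ is nonzero and satisfies
$$As\le K(|s|^2+\varepsilon|s|)\mathbf 1,\qquad\operatorname{dist}(s,C)\le K(|s|^2+\varepsilon|s|),\tag{4.3}$$
by Hoffman's bound. The constants are uniform over all $h$ with coefficients bounded by one. If $L=\{0\}$, then (4.3) shows that every linear $b$ is admissible, and we are done.

*Step 3: the case $L=\mathbb Rv$.* Orient $v$ so that $v\in C$. Then $A_Jv<0$. By (4.3), $s=\tau v+O(\tau^2+\varepsilon|\tau|)$, and $\tau>0$ if $J\neq\emptyset$.

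If $\lambda Q(v)>0$ for some $\lambda\in\Lambda$, take $\lambda\beta=0$ and $h=0$. Then $\lambda\widetilde H(s)>0$, and we are done by Step 1.

So let $\phi(v)=0$. Let $\Lambda'$ be the face of $\Lambda$ on which $\lambda Q(v)=0$, and let $I'$ be the union of the supports of its elements. Strict complementarity gives $\sigma_0\perp v$ such that $A\sigma_0+Q(v)$ vanishes on $I'$ and is negative on $I\setminus I'$. Write
$$\Gamma(\tau):=\tau v+\tau^2\sigma_0,\qquad s=\Gamma(\tau)+z,\tag{4.4}$$
and let $R$ be the coefficient of $\tau^3$ in $H(\Gamma(\tau))$. Then $|z|\le K(\tau^2+\varepsilon|\tau|)$. For the relevant signs of $\tau$,
$$H_{I'}(\Gamma(\tau))=\tau^3R_{I'}+O(\tau^4),\qquad H_i(\Gamma(\tau))\le-\kappa\tau^2\quad(i\notin I').$$

We claim that $\tau\beta$ is admissible if $\beta_{I'}=0$. Take $h:=\eta(\tau R+K_1|s|^2\mathbf 1)$ and $\theta:=\eta\varepsilon/\tau^2$. Linear interpolation along $z$ gives
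$$(1+\theta)\,H\Big(\Gamma(\tau)+\frac z{1+\theta}\Big)=H(s)+\theta H(\Gamma(\tau))+O\big(\min\{1,\theta\}|z|^2\big).$$
The error is $O(\theta\tau^4+\varepsilon^2\tau^2)=O(\eta\varepsilon\tau^2)$. The term $\theta H(\Gamma(\tau))$ equals $\eta\varepsilon(\tau R+O(\tau^2))$ on $I'$ and is at most $-\kappa\eta\varepsilon$ in the other rows. For large $K_1$, the right side is therefore at most $\widetilde H(s)<0$. This contradicts $\max H\ge0$ and proves the claim.

Apply Step 1 with $O$ the set of objective rows in $I'$. The relation $Q_O(v)\in\operatorname{im}A_O$ imposes $d$ further conditions, on second derivatives. Hence
$$c+e\ge2k+2+a+d(\ell-1).$$
Only $a=0$, $\ell=1$ remains. In this case $J=\emptyset$, $O=I'$, and $\sigma_0$ is determined by the second-order jet. If $\lambda R=0$ at a vertex of $\Lambda'$, this is one more condition, on third derivatives, and we are done.

Otherwise there are $\lambda^\pm\in\Lambda'$ with $\pm\lambda^\pm R>0$. Indeed, if all vertices gave the same sign, duality would provide $\sigma_1$ such that all components of $(A\sigma_1+R)_O$ have that sign. Then $H(\Gamma(\tau)+\tau^3\sigma_1)<0$ for small $\tau$ of the opposite sign.

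Now take any $\beta$ with $\lambda^\pm\beta=0$, and let $h:=\eta\tau R$. We have
$$H_O(s)=A_Oz+\tau^3R_O+O(\tau^4+|\tau||z|),$$
and $\max A_Oz\ge\kappa|z|$ because $z\perp v$ and $\ell=1$. Thus $\widetilde H(s)<0$ forces $|z|\le K(|\tau|^3+\varepsilon|\tau|)$. For $\pm\tau>0$, it follows that
$$\lambda^\pm\widetilde H(s)=|\lambda^\pm R|\,(|\tau|^3+\eta\varepsilon|\tau|)+O(\tau^4+\varepsilon\tau^2)>0.$$
These $\tau\beta$ are admissible, so $e\ge k-1$.

*Step 4: the case $L\not\subset\mathbb Rv$.* We claim that every linear $b$ with $b_I=0$ is admissible. We take $h_J=0$ and put
$$U(s):=K_0|s|^2-\sum_{j\in J}\big(A_js+\varepsilon b_j(s)\big).$$
For large $K_0$, the inequality $\widetilde H(s)<0$ implies
$$U\ge|s|^2,\qquad\operatorname{dist}(s,\ker A)\le K(U+\varepsilon|s|).\tag{4.5}$$
The second estimate is Hoffman's bound for the system $As\le0$, $-\sum_JA_js\le0$, whose solution set is $\ker A\subset\mathbb Rv$.

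Suppose first that $\ker A=\{0\}$, or that $Av=0$ and $\phi(v)>0$. Take $h_I:=\eta U\mathbf 1$. If $s$ makes a small angle with $\ker A$, a multiplier attaining $\phi(v)$ gives $\lambda\widetilde H(s)>0$. Otherwise $U\ge\kappa|s|$ by (4.5), and $H(s+K\varepsilon|s|s_0)\le\widetilde H(s)<0$ for large $K$. Both are contradictions.

Suppose next that $Av=0$ and $\phi(v)=0$. Choose $\sigma_0\perp v$ with $Q':=A\sigma_0+Q(v)\le0$. Define $\Gamma,z,R$ as in Step 3, and put $A':=\nabla^2H(0)(v,\cdot)$. We first show that, for small $\tau$ and all $z'\in\mathbb R^m$,
$$\max\big[H(\Gamma(\tau))+\nabla H(\Gamma(\tau))z'\big]\ge-K\tau^2(\tau^2+|z'|).\tag{4.6}$$
Consider the linear programming value
$$\mu(\tau):=\min_{0\le\theta\le1,\ |\sigma|_\infty\le1}\ \max\big[\theta(Q'+\tau R)+(A+\tau A')\sigma\big]\le0.$$
There are finitely many bases, so $\mu$ is rational on a small interval on each side of $0$. On each side, either $\mu\ge-K\tau^2$ or $\mu\le-\kappa|\tau|$.

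In the second case, since $Q'\le0$, we can add a fixed small constant to the minimizing $\theta$ and keep the value below $-\kappa|\tau|/2$. Then
$$H(\Gamma(\tau)+\tau^2\sigma/\theta)\le\big(-\kappa|\tau|^3+O(\tau^4)\big)\mathbf 1<0,$$
which is impossible. Hence $\mu\ge-K\tau^2$, and (4.6) follows by homogeneity and Taylor's formula.

Put $\delta:=\eta\varepsilon$ and $t:=\tau^2+|z|$. By (4.5), $\tau^2\le U$ and $t\le K(U+\varepsilon|\tau|)$. We deduce that
$$\max\big[H(s)+\delta(A+\tau A')s_0\big]\ge-K\delta U.\tag{4.7}$$

- If $t\ge\delta$, the bracket equals $H(s+\delta s_0)+O(\delta t)$. Moreover $K\varepsilon|\tau|\le\delta/2\le t/2$, so $t\le KU$.
- If $t\le\delta$, apply (4.6) with $z'=z+\delta s_0$. The total error is $O(|z|^2+\delta\tau^2)$. From $|z|^2\le K|z|(U+\varepsilon|\tau|)$ we get $|z|^2\le K(\delta U+\varepsilon^2\tau^2)\le K\delta U$.

Take $h_I:=\eta(\tau A'_Is_0+K_1U\mathbf 1)$, with $K_1$ larger than the constant in (4.7). If $\widetilde H(s)<0$, the rows $I$ of the bracket in (4.7) are below $-K_1\delta U$. The rows $J$ are below $K\varepsilon|s|-\kappa\delta$, and hence also below $-K_1\delta U$. This contradiction proves the claim.

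Apply Step 1 with $O$ the set of objective rows in $I$. The kernel of $A_O$ contains $L$ and $v$, so $\ell\ge2$. By (4.2), only $a=0$, $\ell=2$ remains.

*Step 5: the remaining case.* Now $O=I$, $\dim\Lambda=d-1\ge2$, and $C$ is a half-plane in the plane $L$. Since $\phi$ is even, $\phi\ge0$ on $L$.

If the minimum of $\phi$ on the unit circle of $L$ is zero, the jet satisfies one more condition, because adding $t|s|^2\mathbf 1$ to $Q$ shifts this minimum by $t$. We may therefore assume $\phi(s)\ge2\gamma|s|^2$ on $L$, with $\gamma>0$. It suffices to find one more free direction.

We construct a linear map $B_*:L\to\mathbb R^I$ such that
$$\max_{\lambda\in\Lambda}\lambda\big(B_*s+Q(s)\big)\ge\gamma|s|^2\ \text{ on }L,\qquad\lambda B_*\ne0\ \text{ for some }\lambda\in\Lambda.\tag{4.8}$$
Let $\widehat Q:=Q_I-\gamma|\cdot|^2\mathbf 1$, and fix a vertex $\lambda^0$ of $\Lambda$. If $\lambda^0\widehat Q\ge0$ on $L$, take any $B_*$ annihilated by $\lambda^0$ but not by all of $\Lambda$.

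Otherwise, choose $\beta$ such that $\lambda^0$ uniquely maximizes $\lambda\beta$ on $\Lambda$. Let $\hat s$ minimize the coercive function $\max_\Lambda\lambda(\beta+\widehat Q(s))$ on $L$. Near $0$ this function equals $\lambda^0(\beta+\widehat Q(s))$, so $\hat s\ne0$. Minimality gives
$$\max_\Lambda\lambda\big(\widehat Q(\hat s+s)-\widehat Q(\hat s)\big)\ge0.$$
Thus $B_*:=\nabla\widehat Q(\hat s)|_L$ satisfies (4.8), since $\max_\Lambda\lambda B_*\hat s=2\max_\Lambda\lambda\widehat Q(\hat s)>0$.

By scaling and evenness, the inequality in (4.8) holds for every real multiple of $B_*$. Extend $B_*$ by zero on $L^\perp$. Every linear $b$ with $b_I\in\mathbb RB_*$ is then admissible with $h=0$, because (4.3) and (4.8) give $\max_\Lambda\lambda\widetilde H(s)\ge\gamma|s|^2/2$. By (2.2) for $A_I$, such a direction is tangent to $\Sigma$ only if $b_I=0$. The bound on $e$ in Step 1 therefore increases by one. ∎

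### 4.4. The genericity theorem

We can now combine these estimates.

**Theorem 4.6.** *Assume one of the following:*

*(a) $k\ge N$;*

*(b) $k\ge p+1$, and either $m=1$ or $2k\ge N+p-3$;*

*(c) $k\ge p$, and only strongly convex lower levels are considered.*

*Then, generically, the GVFCQ and partial calmness hold at every local solution of (MUL). In cases (b) and (c), generically every local solution is embedded and also satisfies the LUWSM condition.*

*Proof.* In case (a), singular Jacobians have codimension $k+1>N$, so they are excluded by Lemma 4.1(ii). The map $(\omega,x,y,y')\mapsto f(x,y)-f(x,y')$ is a submersion where $y\ne y'$. By parametric transversality [7], zero is a regular value for almost every fixed $\omega$. A surjective map $\mathbb R^{n+2m}\to\mathbb R^q$ with $q\ge n+2m$ is injective. Hence every point of $\Pi$ is transversal.

In case (b), Proposition 4.4 gives $e\ge p$ at double points. At singular points, apply Lemma 4.1(ii) to the sets in Proposition 4.5(iii). We obtain either $e\ge k-1\ge p$, or $m\ge2$ and $e\ge2k+3-N\ge p$.

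In case (c), there are no double points, since the midpoint of the two decisions would strictly dominate both. At singular points, $e\ge k\ge p$.

In cases (b) and (c), Lemma 4.2 and Fubini's theorem now show that generically every local solution is embedded. Proposition 3.3 completes the proof. ∎

## 5. Stable failure below the thresholds

Closeness of data refers to the $C^\infty$ topology on a compact neighborhood of the relevant box. We first reduce the construction to problems with few lower-level variables.

### 5.1. Reduction to models

**Definition 5.1.** A *model of type* $(m_0,k,c,p)$ consists of:

- a polynomial map $f^0:\mathbb R^{c-m_0}\times\mathbb R^{m_0}\to\mathbb R^{m_0+k}$;
- a compact box $Y^0\ni0$ and a closed pointed convex cone $E$ in $\mathbb R^{m_0}$;
- a closed cone $\mathcal K\subset\mathbb R^c$ and a linear map $\pi:\mathbb R^c\to\mathbb R^p$ with $\max\pi>0$ on $\mathcal K\setminus\{0\}$;
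- a vector $\zeta_*$ with $\pi\zeta_*<0$.

We require the following for every $N\ge c$. Regard $f^0$ as a function of $(u,y)\in\mathbb R^{N-m_0}\times\mathbb R^{m_0}$ that ignores the last $N-c$ components of $u$. To each $f$ close to $f^0$ there corresponds a map $\zeta$ from a fixed neighborhood of $0\in\mathbb R^N$ to $\mathbb R^c$, depending continuously in $C^1$ on $f$. For $f=f^0$, it vanishes at $0$ and is a local diffeomorphism of the $c$ original variables. Moreover:

(M1) If $y\in Y^0$ and $\zeta(u,y)\notin\mathcal K$, then $f(u,y')<f(u,y)$ for some $y'\in Y^0\cap(y+E)$.

(M2) If $\zeta(u,y)=t\zeta_*$ with $t\ge0$ small, then $y\in Y^0$, and some $y'\in Y^0\cap(y+E)$ is efficient for $f(u,\cdot)$ on $Y^0$ and satisfies $|f(u,y')-f(u,y)|\le Kt^2$.

One can increase $p$ by repeating a row of $\pi$.

**Lemma 5.2.** *Suppose there is a model of type $(m_0,k,c,p)$. Let $m\ge m_0$, $q=m+k$ and $n+m\ge c$. Then there is a polynomial problem (MUL) such that every sufficiently close problem has a strict local solution at which partial calmness, the GVFCQ and the LUWSM condition all fail.*

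*Proof.* Split $u=(x,z)$ with $z\in\mathbb R^{m-m_0}$, and let $X=[-1,1]^n$. The follower chooses $(y,z)$ and has the objectives
$$f^0(u,y)+K\sum_i(z_i^2-4z_i)\,\mathbf 1\qquad\text{and}\qquad z.$$
For large $K$, the first block is strictly decreasing in each $z_i$. The constraints are the affine inequalities describing $Y^0\times[-1,1]^{m-m_0}$, together with
$$\hat g_j:=u_j-l(y)\le0$$
for the last $N-c$ components of $u$. Here $l$ is linear and positive on $E\setminus\{0\}$. Let $D$ be a slightly larger box. Let $F$ be the linearization at $0$ of $\pi\zeta-(\sum_j\hat g_j)\mathbf 1$.

Now perturb all the data slightly. We make a change of lower-level coordinates, depending on $x$ and close to the identity, after which the last objectives are exactly $z$ and the constraints on $y$ describe exactly $Y^0$. For the latter, patch the two perturbed constraint functions of each $y_i$ into one coordinate. The first block of objectives then has the above form, with some $f$ close to $f^0$.

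Let $w=(u,y)$ be near $0$ and feasible for the follower. If $\zeta(w)\notin\mathcal K$, the competitor $y'$ from (M1) satisfies $\hat g<0$. Lowering $z$ slightly then improves every objective. Hence
$$w\in\Pi\quad\Longrightarrow\quad(\zeta,\hat g)(w)\in\mathcal K\times\mathbb R_-^{N-c}.\tag{5.1}$$

On the other hand, a feasible pair $(y,z)$ is efficient whenever $y$ is efficient for $f(u,\cdot)$ on $Y^0$. Indeed, a dominating pair $(y',z')$ has $z'\le z$, and monotonicity in $z$ would make $y'$ dominate $y$ at the original $z$.

The map $(\zeta,\hat g)$ is a local diffeomorphism. Define $w_t$ by $(\zeta,\hat g)(w_t)=(t\zeta_*,0)$. By (M2), $w_0\in\Pi$. By (5.1) and the choice of $F$,
$$\max\big(F(w)-F(w_0)\big)\ge\kappa|w-w_0|\quad\text{for }w\in\Pi\text{ near }w_0.$$
So $w_0$ is a strict local solution.

For small $t>0$, we have $F(w_t)\le F(w_0)-\kappa t\mathbf 1$. By (M2), the outcome of $w_t$ is within $O(t^2)$ of the frontier at the same $x$. Hence partial calmness fails. Since $w_0$ lies over $\operatorname{int}X$, either of the other two conditions would give a point of $\Pi$ within $O(t^2)$ of $w_t$. This contradicts the optimality of $w_0$. ∎

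### 5.2. Elementary models

For $\xi\in\mathbb R^j$, put $T\xi:=\xi-\frac1{2j}(\sum_i\xi_i)\mathbf 1$. If $T\xi\le0$, then summing gives $\sum_i\xi_i\le0$, and so $\xi\le\frac1{2j}(\sum_i\xi_i)\mathbf 1\le0$. Consequently
$$\xi\ne0,\ \ \max\xi\ge0\quad\Longrightarrow\quad\max T\xi>0.\tag{5.2}$$

**Proposition 5.3.** *There are models of the following types:*

*(i) $(1-k,\,k,\,1-k,\,1)$ for $k\le0$;*

*(ii) $(1,\,k,\,k+1,\,k+1)$ for $k\ge1$;*

*(iii) $(1,\,k,\,k+1,\,k)$ for $k\ge1$.*

*For (i) and (ii), the problem in Lemma 5.2 can be taken with a strongly convex lower level.*

*Proof.* (i) Take $f^0=|y|^2/2$ on $Y^0=[-1,1]^{m_0}$. Let $\zeta=\nabla_yf$, $E=\mathcal K=\mathbb R_+^{m_0}$, $\pi\zeta=\sum_i\zeta_i$ and $\zeta_*=-\mathbf 1$. Condition (M1) is immediate. In (M2), let $y'$ be the minimizer of $f(u,\cdot)$. It lies in $y+E$ because the Hessian is close to the identity.

(ii) Take $f^0_0=y^2/2$ and $f_j^0=y^2/2+u_jy$ for $1\le j\le k$, on $Y^0=[-1,1]$. Let $\zeta=\partial_yf$, $E=\mathbb R_+$, $\mathcal K=\{\max\zeta\ge0\}$, $\pi=T$ and $\zeta_*=-\mathbf 1$. Condition (M1) is again immediate. In (M2), let $y'$ minimize $f_0(u,\cdot)$. Then $0\le y'-y\le Kt$, and $|\partial_yf|\le Kt$ between $y$ and $y'$.

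In these two cases, the lower-level functions in Lemma 5.2 are convex for large $K$. Adding a small multiple of $|(y,z)|^2$ makes them strongly convex.

(iii) On $Y^0=[-1,2]$, take
$$f_0^0=y^2(1-y),\qquad f^0_j=y(y-1)+u_jy^2\quad(1\le j\le k).$$
We have $\max f^0(0,y)>0$ except at $y=0$ and $y=1$, so only competitors near these two points matter. Near $0$, the function $f_0$ has a nondegenerate minimum and the $f_j$ decrease. Near $1$, the function $f_0$ decreases and the $f_j$ increase.

For $y$ near $0$, let $\hat y$ be the point near $1$ with $f_0(u,\hat y)=f_0(u,y)$. Put
$$\zeta_0:=\partial_yf_0(u,y),\qquad\zeta_j:=f_j(u,\hat y)-f_j(u,y),\qquad\zeta':=(\zeta_1,\dots,\zeta_k).$$
For $f^0$, the linear parts of $\zeta_0$ and $\zeta_j$ are $2y$ and $u_j+y$. Take $E=\mathbb R_+$, $\mathcal K=\{\zeta_0\ge0,\ \max\zeta'\ge0\}$, $\pi\zeta=\zeta_0\mathbf 1+T\zeta'$ and $\zeta_*=(-1,0)$. The required positivity of $\max\pi$ follows from (5.2).

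If $\zeta_0<0$, points just to the right of $y$ dominate strictly. If $\zeta'<0$, points just to the right of $\hat y$ do. This is (M1).

In (M2), $y$ itself is efficient for $t=0$. For $t>0$, we have $f(u,\hat y)=f(u,y)$, and $f_0(u,y)$ exceeds the local minimum of $f_0$ by $O(t^2)$. For large $K$, the value of $f_0$ at $y':=\hat y+Kt^2$ lies below this minimum. Thus $y'$ is efficient. ∎

### 5.3. A singular corner

The last model needs a quadratic map whose efficiency-preserving linear perturbations lie in a pointed convex cone. For a quadratic map $Q$, let $Q[Z]$ be the linear map on symmetric matrices with $Q[ss^\top]=Q(s)$.

**Lemma 5.4.** *For every $d\ge3$, there are a quadratic map $Q:\mathbb R^2\to\mathbb R^d$, a matrix $M\in\mathbb R^{d\times2}$ and a nonzero linear form $\nu$ on $\mathbb R^{d\times2}$ with the following properties.*

*(i) If $(W,Z)\ne0$, $Z_{12}\ge0$ and $Z$ is not positive definite, then $\max(W,\ Q[Z]+MW)>0$.*

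*(ii) If $B\ne0$ and $\nu(B)\le0$, then $Bs+Q(s)+MW<0$ for some $s>0$ and $W<0$.*

*Proof.* *Step 1: an inscribed polygon.* Index $\mathbb R^d$ by $0,\dots,d-1$, and put
$$Q_0=s_1s_2,\qquad Q_i=-\frac{s_2^2+i(i-1)s_1^2}{2i-1}\ \ (1\le i\le d-2),\qquad Q_{d-1}=-(d-2)s_1^2.$$
Let $\mathcal N_0:=\{\xi:\pm\xi_0+\xi_i<0\text{ for all }i\ge1\}$. Its closure is pointed and has the $d+1$ generators $-\mathbf e_i$ $(i\ge1)$ and $\pm\mathbf e_0-\sum_{i\ge1}\mathbf e_i$. We have
$$\pm Q_0+Q_i=-\frac{(s_2\mp(i-1)s_1)(s_2\mp is_1)}{2i-1},\qquad\pm Q_0+Q_{d-1}=\pm s_1\big(s_2\mp(d-2)s_1\big).$$

Let $\Theta$ consist of $(0,1)$ and the vectors $(1,i)$ with integers $|i|\le d-2$. The lines they span cut the plane into $2d-2$ double sectors. Each of the forms above is positive on exactly one of these. Therefore $\mathcal G_0:=\{Z:Q[Z]\in\mathcal N_0\}$ is the interior of the cone generated by the matrices $\theta\theta^\top$, $\theta\in\Theta$.

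At each $\theta$, exactly two of the forms vanish, with oppositely directed gradients. A positive combination $\mu_\theta$ of the two corresponding functionals satisfies $\mu_\theta Q=-l_\theta^2$, where $l_\theta\ne0$ is linear and vanishes at $\theta$. We claim that
$$\mu_\theta B\theta=0\ \text{ for all }\theta\in\Theta\quad\Longrightarrow\quad B=\nabla Q(\hat s)\ \text{ for some }\hat s.\tag{5.3}$$
Every $\nabla Q(\hat s)$ satisfies these equations, so we may subtract one and assume $B_0=0$. By symmetry, the equations at $(1,\pm i)$ say that the same positive combination of $B_i$ and $B_{i+1}$ vanishes at both vectors. Hence all $B_i$ with $i\ge1$ are nonzero multiples of $B_1$. The two remaining equations are $B_1\mathbf e_1=0$ and $B_{d-1}\mathbf e_2=0$. They give $B=0$, proving (5.3).

*Step 2: one more generator.* Choose independent vectors $\mathbf a,\mathbf a'$ in one open sector, and put $Z_1:=\mathbf a\mathbf a'^\top+\mathbf a'\mathbf a^\top$. Then $\mu_\theta Q[Z_1]<0$, while $\mu_\theta\le0$ on $\mathcal N_0$. Thus the open convex cone
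$$\mathcal N:=\mathcal N_0+\mathbb R_+Q[Z_1]$$
has a pointed closure with $d+2$ nonzero generators. Moreover, $Q[Z]\in\mathcal N$ if and only if $Z\in\mathcal G:=\mathcal G_0+\mathbb R_+Z_1$.

For the rest of this step, use coordinates $s=\alpha\mathbf a+\beta\mathbf a'$. The lines of $\Theta$ have negative slopes, with extreme values $-\rho_2<-\rho_1$. The matrices in $\mathcal G_0$ are positive definite with $Z_{12}<0$. Their diagonals fill the region
$$\rho_1^2Z_{11}<Z_{22}<\rho_2^2Z_{11}.\tag{5.4}$$
Adding $Z_1$ only increases $Z_{12}$. Hence $\mathcal G$ contains every $Z$ satisfying (5.4) and $Z_{12}>0$. Also, $ss^\top\in\mathcal G$ forces $\alpha\beta>0$ by positive definiteness, and then $\rho_1<\beta/\alpha<\rho_2$ by (5.4).

Consequently $Q(s)\notin\mathcal N$ on the pointed sector
$$\mathcal C:=\{\beta\le\rho_1\alpha,\ \ \beta\le\rho_2\alpha\}.$$
After changing signs, we may assume $\Theta\subset\operatorname{int}\mathcal C$.

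Consider the closed cone $\mathcal B:=\{B:Bs+Q(s)\notin\mathcal N\text{ for all }s\in\mathcal C\}$. Every $B\in\mathcal B$ satisfies $\mu_\theta B\theta\ge0$. Otherwise, choose $\sigma$ so that both functionals active at $\theta$ are negative on $B\theta+\nabla Q(\theta)\sigma$. Then $s=t\theta+\sigma$ gives $Bs+Q(s)\in\mathcal N_0$ for large $t$.

Next, $\nabla Q(\hat s)\in\mathcal B$ implies $\hat s\in\mathcal C$. Indeed, if $\hat\beta>\rho_1\hat\alpha$, take $s=t(1,\rho_1)$. If $\hat\beta>\rho_2\hat\alpha$, take $s=-t(1,\rho_2)$. In both cases $s\in\mathcal C$, and for large $t$ the matrix $(\hat s+s)(\hat s+s)^\top-\hat s\hat s^\top$ satisfies (5.4) and has a positive off-diagonal entry. Hence $\nabla Q(\hat s)s+Q(s)\in\mathcal N$.

Thus $\nu_0(B):=\sum_\theta\mu_\theta B\theta$ is nonnegative on $\mathcal B$. By (5.3), its zeros in $\mathcal B$ lie in $\nabla Q(\mathcal C)$, which is a pointed convex cone because $Q_0$ is nondegenerate. Choose a linear form $\nu_1$ positive on $\nabla Q(\mathcal C)\setminus\{0\}$. By compactness, $\nu:=K\nu_0+\nu_1$ is positive on $\mathcal B\setminus\{0\}$ for large $K$.

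*Step 3: strictness.* Choose coordinates in which $\mathcal C=\mathbb R^2_+$ and $d$ of the generators of $\overline{\mathcal N}$ are the negative unit vectors. Let the other two generators be the columns of $M$. Then
$$\mathcal N=\{\xi:\ \xi+MW<0\text{ for some }W<0\},$$
and (ii) follows from Step 2. The matrix $Z_0:=\sum_\theta\theta\theta^\top$ is positive definite, has positive entries, and satisfies $Q[Z_0]\in\mathcal N$.

Replace $Q$ by $Q-\varepsilon|s|^2\xi^0$, where $\xi^0\in\mathcal N$ and $\varepsilon>0$ is small. Property (ii) persists by compactness, and $Q[Z_0]$ stays in $\mathcal N$. In addition, $Q(s)\notin\overline{\mathcal N}$ for $s\in\mathbb R^2_+\setminus\{0\}$.

Suppose $(W,Z)$ violates (i). Then $Q[Z]\in\overline{\mathcal N}$. The segment from $Z_0$ to $Z$ contains a matrix $ss^\top$ with $s\in\mathbb R_+^2$. Its image lies in $\overline{\mathcal N}$, so $s=0$. All points of the segment other than $Z$ map into $\mathcal N$, which does not contain $0$. Hence $Z=0$. Pointedness of $\overline{\mathcal N}$ then gives $W=0$, a contradiction. ∎

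**Proposition 5.5.** *For $d\ge3$ and $p\ge1$, there is a model of type $(4,\ d+p-2,\ 2d+p,\ p)$.*

*Proof.* Write $y=(s,W)\in\mathbb R^2\times\mathbb R^2$. Let $Y^0$ be the part $s_2\ge0$ of a small cube centered at $0$. The parameters are $u'\in\mathbb R^{2d-3}$ and $u''\in\mathbb R^{p-1}$.

By Lemma 5.4(i), $\nabla Q(\mathbf e_1)\ne0$. Let $\widehat B(u',W)$ be a linear isomorphism onto a complement of $\mathbb R\nabla Q(\mathbf e_1)$ in $\mathbb R^{d\times2}$. The $d+p+2$ objectives are
$$W,\qquad-s_1,\qquad h:=Q(s)+\widehat B(u',W)s+MW,\qquad\varphi_j:=-s_1+u_j''s_2\quad(1\le j<p).$$

For a nearby $f$, use the first three objectives as new coordinates $W$ and $-s_1$, and keep $s_2$. Define
$$\zeta=(B,\sigma,b):=\big(\nabla_sh,\ s_2,\ (\partial_{s_2}\varphi_j)_{j<p}\big).$$
For $f^0$ this is a linear isomorphism. By compactness, Lemma 5.4(ii) holds for all $B\ne0$ with $\nu(B)\le\kappa|B|$, for some $\kappa>0$. Put
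$$\mathcal K:=\{\nu(B)\ge\kappa|B|,\ \sigma\ge0\},\qquad\pi_j\zeta:=\nu(B)+\sigma+b_j\quad(1\le j\le p),$$
where $b_p:=-\sum_{j<p}b_j$. Then $\max\pi>0$ on $\mathcal K\setminus\{0\}$. Take $\zeta_*=(B_*,0,0)$ with $\nu(B_*)<0$. Let $E$ be a closed pointed convex cone whose interior contains $(\mathbb R_+^2\setminus\{0\})\times\{0\}$.

For (M1), write $B=tB'$ with $|B'|=1$ and $\nu(B')\le\kappa$. There are $s>0$ and $W<0$ with $B's+Q(s)+MW<0$. By compactness, they can be chosen from a finite list, with a uniform margin. Taylor's formula shows that $y+(ts,t^2W)$ strictly improves all objectives.

For (M2), let $\zeta(u,y)=t\zeta_*$. Put $t':=K_1t$ with $K_1$ large, and $y':=y+(t'\mathbf e_2,0)$. All objectives have $s_2$-derivative $O(t)$ at $y$, so $|f(u,y')-f(u,y)|=O(t^2)$.

It remains to show that $y'$ is efficient. Suppose $y+(s,W)\in Y^0$ is at least as good as $y'$ in every objective. Then $s\ge0$ and $W\le0$. The matrix $Z:=ss^\top-t'^2\mathbf e_2\mathbf e_2^\top$ is not positive definite, has $Z_{12}\ge0$, and satisfies
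$$|Z|\ge\kappa(|s|+t')\,|s-t'\mathbf e_2|.$$
On the small box, $\nabla_Wh$ is close to $M$ and $\nabla_s^2h$ is close to $\nabla^2Q$. Also $|\nabla_sh(u,y)|=t'|B_*|/K_1$. Hence
$$\big|h(u,y+(s,W))-h(u,y')-Q[Z]-MW\big|\le\varepsilon(|Z|+|W|),$$
where $\varepsilon$ can be made arbitrarily small by the choice of the box, the neighborhoods and $K_1$.

By Lemma 5.4(i) and homogeneity, $\max(W,Q[Z]+MW)\ge\kappa(|Z|+|W|)$. Thus $Z=0$ and $W=0$, and the competitor is $y'$ itself. ∎

### 5.4. The exact thresholds

**Theorem 5.6.** *Consider either of the properties "the GVFCQ holds at every local solution" and "partial calmness holds at every local solution".*

*(i) For $m\ge4$, the property is generic if and only if (1.2) holds.*

*(ii) For $m=1$, it is generic if and only if $k\ge\min\{N,p+1\}$.*

*(iii) For every $m$, it is generic in the strongly convex class if and only if $k\ge\min\{N,p\}$.*

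*(iv) For $m=2,3$, condition (1.2) is sufficient, and $k\ge\min\{N,p+1\}$ is necessary.*

*Whenever a stated necessary condition is violated, both properties fail on a neighborhood of a polynomial problem in the class concerned.*

*Proof.* Sufficiency is Theorem 4.6. For necessity, let $k<N$ and apply Lemma 5.2 to one of the following models.

- If $k\le0$, use Proposition 5.3(i). Here $m\ge1-k$ because $q\ge1$.
- If $1\le k\le p-1$, use Proposition 5.3(ii). These first two cases prove (iii).
- If $k=p$, use Proposition 5.3(iii). This completes (ii) and (iv).
- If $m\ge4$, $k\ge p+1$ and $2k\le N+p-4$, use Proposition 5.5 with $d=k+2-p\ge3$. Here $2d+p=2k+4-p\le N$. This completes (i). ∎

## 6. Application to necessary optimality conditions

We finish with a multiplier rule of the type sought in [9], which now needs no assumed constraint qualification. The graph of $\Phi$ need not be closed. We therefore let $\overline\Phi$ be the map whose graph is the closure of $\operatorname{gph}\Phi\cap(X\times\mathbb R^q)$, and write $D^*$ for the limiting coderivative.

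**Corollary 6.1.** *In cases (b) and (c) of Theorem 4.6, the following holds generically. At every local solution $\bar w$, there are $\alpha\in\mathbb R^p_+$ with $|\alpha|=1$ and $v^*\in\mathbb R^q$ such that*
$$\begin{aligned}0&=\nabla_yF(\bar w)^\top\alpha+\nabla_yf(\bar w)^\top v^*,\\0&\in\nabla_xF(\bar w)^\top\alpha+\nabla_xf(\bar w)^\top v^*+D^*\overline\Phi(\bar x,f(\bar w))(-v^*).\end{aligned}$$

*Proof.* The point $\bar w$ is embedded. Hence $\psi$ has a smooth local left inverse $\chi$, and points of $\psi(\Pi)$ near $\psi(\bar w)$ come only from points of $\Pi$ near $\bar w$. It follows that $\psi(\bar w)$ locally minimizes $\max(F\circ\chi-F(\bar w))$ on $\psi(\Pi)$. By continuity, it also does so on $\operatorname{gph}\overline\Phi$.

Fermat's rule and the subdifferential sum rule [12] give $\alpha$ as stated and a limiting normal $(u^*,v^*)$ to this graph with
$$\nabla(F\circ\chi)(\psi(\bar w))^\top\alpha+(u^*,v^*)=0.$$
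Multiplying by $\nabla\psi(\bar w)^\top$ gives both relations. ∎

Estimating $D^*\overline\Phi$ in terms of the data is a separate problem, which we do not address; see [5].

## References

1. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).
2. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* 26 (2016).
3. N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, Topology of Pareto sets of strongly convex problems, arXiv:1904.03615.
4. R. Henrion and T. Surowiec, On calmness conditions in convex bilevel programming, *Appl. Anal.* 90 (2011).
5. D. Hoff and P. Mehlitz, Notes on the value function approach to multiobjective bilevel optimization, *Optimization* 73 (2024).
6. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).
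7. M. W. Hirsch, *Differential Topology*, Springer, 1976.
8. R. Ke, W. Yao, J. J. Ye and J. Zhang, Generic property of the partial calmness condition for bilevel programming problems, *SIAM J. Optim.* 32 (2022).
9. L. Lafhim and A. Zemkoho, Extension of the value function reformulation to multiobjective bilevel optimization, arXiv:2111.07522.
10. P. Mehlitz, L. I. Minchenko and A. B. Zemkoho, A note on partial calmness for bilevel optimization problems with linearly structured lower level, *Optim. Lett.* 15 (2021).
11. W. de Melo, On the structure of the Pareto set of generic mappings, *Bol. Soc. Bras. Mat.* 7 (1976).
12. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
13. S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in *Dynamical Systems*, Academic Press, 1973.
14. Y. H. Wan, On the algebraic criteria for local Pareto optima II, *Trans. Amer. Math. Soc.* 245 (1978).
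15. J. J. Ye, The exact penalty principle, *Nonlinear Anal.* 75 (2012).
16. J. J. Ye and D. L. Zhu, Optimality conditions for bilevel programming problems, *Optimization* 33 (1995).
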